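# Axioms for Locally Optimal Clustering of Simple Unweighted Graphs: an impossibility result after all

Claude

*Autonomous unpublished manuscript*

## Abstract

Willson and Warnow proposed seven axioms for clustering simple unweighted graphs and proved that exact optimization under the Constant Potts Model (CPM) satisfies them all. Software for CPM, however, finds local optima. Here we ask whether some rule for choosing among local optima can keep the axioms. We consider all methods whose output cannot be improved by moving a single node. For every rational resolution, we prove that such a method is NP-hard to compute if it satisfies even Inter-edge Consistency, the weakest of the consistency axioms. For every resolution, we prove that if it satisfies Standard Consistency and the Fixed Point axiom, then its score is within $O(n)$ of the global optimum on every graph with $n$ nodes. This order is best possible at every rational resolution.

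## Author summary

Optimizing under the Constant Potts Model has attractive theoretical properties, and fast heuristics for it are widely used. One might hope that a carefully designed heuristic would inherit those properties. We show that, unless P = NP, no fast heuristic that ends at a local optimum can do so. The reason is that the axioms force a locally optimal method to be almost globally optimal.

## Introduction

Kleinberg [1] proved that three natural axioms for distance-based clustering are incompatible. Willson and Warnow [2] found a different situation for simple unweighted graphs: they formulated seven axioms, and showed that optimizing under the Constant Potts Model [3] satisfies every one.

Their proofs concern globally optimal clusterings. In practice CPM is optimized by heuristics such as Louvain [4] and Leiden [5]. When iterated until the clustering stops changing, both guarantee *node optimality*: no move of a single node raises the score [5]. For fixed rational resolution, a node-optimal clustering can be found in polynomial time (see, e.g., [6]).

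A particular heuristic may violate an axiom because of an incidental choice, such as the order in which it visits the nodes. Since a graph can have many local optima, one might expect better choices to repair this. We therefore study *all* node-optimal methods, however they are computed.

We find that no repair is possible in polynomial time unless P = NP. We also find an unconditional local-to-global principle: node optimality alone allows a loss of order $n^2$ in the score, and two of the axioms reduce this to order $n$.

## Background

### Clustering methods

A *network* is a finite simple unweighted graph whose vertices are positive integers. A *clustering method* $M$ is any function that assigns to each network a partition of its vertices. The method may use the vertex names, for example to break ties. A randomized algorithm with a fixed seed is a method in this sense.

### The Constant Potts Model

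Fix a resolution $\gamma\in(0,1)$, and put
$$\beta=1-\gamma,\qquad q=\lceil 1/\min(\gamma,\beta)\rceil\ge 2 .$$
Give a pair of distinct vertices weight $w(u,v)=\beta$ if it is an edge and $w(u,v)=-\gamma$ otherwise. Every weight has absolute value less than 1, and adding an edge raises its weight by exactly 1.

We write $w(v,S)$ for the total weight between $v$ and $S\setminus\{v\}$, and $w(S,T)$ for the total weight between disjoint sets. We write $w(S)$ for the total weight of the pairs inside $S$. The CPM score of a clustering is
$$\mathcal H(\mathcal P)=\sum_{C\in\mathcal P}w(C).$$
The *gain* of a change to a clustering is the resulting increase in $\mathcal H$.

### Node optimality

A clustering $\mathcal P$ is *node-optimal* if $w(v,C)\ge w(v,C')$ whenever $v\in C\in\mathcal P$ and $C'\in\mathcal P\cup\{\emptyset\}$. A method is node-optimal if all its outputs are.

This is a weak condition. Join two large $k$-cliques by a regular bipartite graph of density about $(1+\gamma)/2$. The two cliques form a node-optimal clustering, although merging them gains about $\beta k^2/2$.

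### The axioms

Our main theorems use three axioms from [2].

- **Inter-edge Consistency:** deleting edges between clusters of $M(G)$ does not change the output.
- **Standard Consistency:** neither deleting edges between clusters nor adding edges within clusters changes the output.
- **Fixed Point:** if $\mathcal D\subseteq M(G)$, then $M$ returns $\mathcal D$ on the subgraph induced by the clusters in $\mathcal D$.

**Table 1. Overview of results for node-optimal methods.**

| Axioms assumed | Resolution | Conclusion |
|---|---|---|
| Inter-edge Consistency | rational | NP-hard to compute (Theorem 1) |
| Standard Consistency, Fixed Point | any | always within $500q^3n$ of optimal (Theorem 2) |
| All seven axioms of [2] | rational | can be $\Omega(n)$ below optimal (Theorem 3) |

## Results

Two constructions are deferred to the Appendix. We start with two observations that are used throughout. Adjacent vertices are *twins* if they have the same other neighbors.

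**Lemma 1.**

(a) *Let $M$ satisfy Standard Consistency, and let $G,G'$ have the same vertices. Suppose each pair on which they differ is together in both $M(G)$ and $M(G')$, or apart in both. Then $M(G)=M(G')$. If all these pairs are apart in both, Inter-edge Consistency suffices.*

(b) *In a node-optimal clustering, twins are together, and a union of clusters that induces a clique is a single cluster.*

*Proof.* For (a), make each differing pair an edge if it is together and a non-edge if it is apart. On the resulting network, consistency makes the output equal to both $M(G)$ and $M(G')$.

For (b), suppose $x\in X$ and $y\in Y$ lie in different clusters and are twins within $X\cup Y$. Then
$$w(x,X)\ge w(x,Y)=w(y,Y)+\beta\ge w(y,X)+\beta=w(x,X)+2\beta,$$
a contradiction. This proves both assertions. ∎

### Theory for anchored networks

Since we know very little about $M$, we work with networks in which two clusters are predictable.

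**Lemma 2.** *For every $m\ge1$ there is a graph on two disjoint ordered sets $A,B$, of size $O_\gamma(m)$, with the following property. Add at most $m$ further vertices, with arbitrary edges among them. Join each such vertex $v$ to an initial segment of $A$ and an initial segment of $B$, so that*
$$a(v):=w(v,A)\quad\text{and}\quad b(v):=w(v,B)$$
*lie in $[-10m,10m]$. Then every node-optimal clustering has one cluster containing $A$ and a different cluster containing $B$.*

*Each of $a(v),b(v)$ can be placed in any half-open unit subinterval of $[-10m,10m]$. For fixed rational $\gamma$, the construction takes time polynomial in $m$.*

The proof is in the Appendix. We call such a network *anchored*. The added vertices are *outer* vertices, and $a(v),b(v)$ are their *affinities*. The cluster containing $A$ is the *hub*, and the cluster containing $B$ is the *depot*. An outer vertex in neither is *free*.

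The other outer vertices contribute less than $m$, in absolute value, to the gain of any move of $v$. So in a node-optimal clustering:

- a vertex with an affinity at least $m$ is not free;
- a vertex with $a(v)\le-m$ is not in the hub, and one with $b(v)\le -m$ is not in the depot. We say it is *barred* from that cluster.

A *switch* is an outer vertex with one affinity at least $m$ and the other either at least $m$ or at most $-m$. To *flip* a set of switches is to move each of them from the hub to the depot or the reverse.

**Lemma 3.** *Let $M$ be node-optimal, and let $G$ be an anchored network whose outer vertices are all switches. Let $S$ be a nonempty set of switches, and let $\Delta$ be the gain of flipping $S$ in $M(G)$.*

(a) *If $M$ satisfies Standard Consistency, then $\Delta\le |S|-1$.*

(b) *Let $\lambda\ge0$, and suppose $2w(T)\le\lambda|T|$ for every $T\subseteq S$ contained in one cluster of $M(G)$. If $M$ satisfies Inter-edge Consistency, then $\Delta\le(\lambda+1)|S|-1$.*

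*Proof.* Put $\lambda=0$ in case (a). We prove both statements by induction on $|S|$.

Let $\mathcal Z=M(G)$. Bar every switch outside $S$ from the cluster it does not occupy. This only deletes edges between clusters, and changes neither the output nor $\Delta$.

Let $S_1,S_2$ be the parts of $S$ in the hub and the depot, and let $g(x)$ be the gain of flipping $x$ alone. Then
$$\Delta=\sum_{x\in S}g(x)+2w(S_1)+2w(S_2)-2w(S_1,S_2).\tag{1}$$

Now edit the network one pair at a time. Add all missing edges between $S_1$ and $S_2$. In case (a), also delete all edges inside $S_1$ and inside $S_2$. Flipping $S$ neither joins nor separates a pair inside $S$, so these edits preserve $\Delta$.

Suppose the output remains $\mathcal Z$ throughout. In the final network we have $g(x)\le0$, $w(S_1,S_2)\ge0$ and $2w(S_i)\le\lambda|S_i|$. Then (1) gives $\Delta\le\lambda|S|\le(\lambda+1)|S|-1$. This includes the case $|S|=1$.

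Otherwise, consider the first edit that changes the output. It alters a pair $xy$ and turns $G_1$ into $G_2$, where $M(G_1)=\mathcal Z\ne M(G_2)$. The clustering $M(G_2)$ is obtained from $\mathcal Z$ by flipping some $T\subseteq S$. By Lemma 1(a), $T$ contains exactly one of $x,y$, so $\emptyset\ne T\ne S$.

Apply the induction hypothesis to $T$ in $G_1$ and to $S\setminus T$ in $G_2$. In case (b) its assumption holds, because no pair inside $S_1$ or $S_2$ was edited and the vertices of $S\setminus T$ have not moved. The gains of flipping $T$ in $G_1$ and in $G_2$ differ by at most 1. Hence
$$\Delta\le\big((\lambda+1)|T|-1\big)+1+\big((\lambda+1)|S\setminus T|-1\big)=(\lambda+1)|S|-1.\qquad∎$$

### Theory for Inter-edge Consistency

**Theorem 1.** *For every rational $\gamma\in(0,1)$, every node-optimal method that satisfies Inter-edge Consistency is NP-hard to compute.*

For a graph $F$ with an even number of vertices, let $\operatorname{bis}(F)$ be the least number of edges crossing a partition into two equal halves. Computing $\operatorname{bis}(F)$ is NP-hard [7]. To use Lemma 3(b), we need instances that have no dense subsets. The following lemma, proved in the Appendix, provides them.

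**Lemma 4.** *Given $F$ with a sufficiently large even number of vertices, one can construct in polynomial time a graph on an $m$-element set $X$ and an integer $\Lambda$ such that:*

(i) *for some $\lambda\ge0$ with $(\lambda+2)m<\Lambda$, every $S\subseteq X$ has $2w(S)\le\lambda|S|$;*

(ii) *the minimum over $T\subseteq X$ of*
$$c(T):=e(T,X\setminus T)+\gamma\,(|T|-m/2)^2$$
*equals $\Lambda\operatorname{bis}(F)$, where $e(T,X\setminus T)$ counts crossing edges.*

*Proof of Theorem 1.* Use the graph of Lemma 4 as the outer part of an anchored network. Give all outer vertices the same two affinities $a,b\in[m,m+1)$, so that they are switches.

The clustering with $T$ in the hub and $X\setminus T$ in the depot has score $(a-b)|T|-c(T)$ plus a constant. Let $T_M$ be the set that $M$ puts in the hub. Every other $T$ is reached from $T_M$ by a flip, so Lemma 3(b) gives
$$\Lambda\operatorname{bis}(F)\le c(T_M)\le\Lambda\operatorname{bis}(F)+(\lambda+1)m+m<\Lambda(\operatorname{bis}(F)+1).$$
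Thus one evaluation of $M$ yields $\operatorname{bis}(F)=\lfloor c(T_M)/\Lambda\rfloor$. ∎

### Theory for Standard Consistency and Fixed Point

**Theorem 2.** *Let $\gamma\in(0,1)$, and let $M$ be a node-optimal method satisfying Standard Consistency and Fixed Point. For every network $G$ with $n$ vertices and every clustering $\mathcal Q$ of $G$,*
$$\mathcal H(M(G))\ge\mathcal H(\mathcal Q)-500q^3n.$$

Fix $M$, $G$ and $\mathcal Q$. Let $V$ be the vertex set of $G$, and put $\mathcal P=M(G)$.

We build a sequence of anchored networks in which the hub takes in the clusters of $\mathcal P$ and then releases the same vertices as the clusters of $\mathcal Q$. This process is driven by $O(n)$ switches that enter the hub. At the end, flipping them back gains $\mathcal H(\mathcal Q)-\mathcal H(\mathcal P)-O(n)$, and Lemma 3(a) bounds that gain.

**The initial network.** Put
$$N=16q^2n,\qquad s=N+n,\qquad m=(5q+4)s.$$
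Take anchors for this $m$, and name all new vertices outside $V$. The outer vertices are a set $K$ of size $5qs$, a set $R$ of size $3s$, and $N$ *helpers*. Each vertex of $K$ is adjacent to every other outer vertex, and there are no further edges among outer vertices.

All these vertices have the same affinity $b\in[5m,5m+1)$. Vertices of $R$ have $a\in[5m,5m+1)$, and helpers are barred from the hub.

Starting with all outer vertices in the depot, let $g_0$ be the gain of moving $K\cup R$ to the hub. Choose the common affinity $a$ of $K$ so that $m\le g_0\le2m$. This is possible because one unit of $a$ changes $g_0$ by $|K|\le m$, and the required value satisfies $|a-b|\le 2N+5\le m$. All these outer vertices are switches.

**Passengers.** Vertices of $V$ will be inserted as outer vertices and later deleted. While present they are called *passengers*. A passenger is always barred from the depot and adjacent to all of $K$. Its *pull* is
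$$\psi(v)=w\big(v,\;A\cup K\cup R\cup\{\text{admitted helpers}\}\big),$$
where admission is defined next. A passenger is inserted barred from the hub. Its affinity $a(v)$ is reset once, to a value that makes its pull at that moment lie in $[-n,n]$.

**Admitting a helper.** Suppose the current output $\mathcal Z$ has $K\cup R$ in the hub. We *admit* an unused helper $c$ in two steps.

1. Join $c$ to a chosen set of passengers. Then set $a(c)$ so that moving $c$ to the hub of $\mathcal Z$ has gain in $(0,1]$. The required value is within $m+1$ of $b(c)$, so $c$ remains a switch.
2. Join $c$ to all of $R$.

Let $\omega(c)$ be the total weight, after step 1, between $c$ and the passengers in the hub of $\mathcal Z$.

Call a clustering *off* if its hub is exactly $A$; all passengers are then free. Call it *on* if its hub contains $K$, $R$ and every helper whose admission is complete.

**Lemma 5.** *In every network of the construction, each node-optimal clustering is on or off. The output on the initial network is on, and admitting a helper keeps the output on.*

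*Proof.* The vertices of $K$ are twins, so they are together. Define the *lean* of a switch $x$ as $w(x,\text{hub})-w(x,\text{depot})$. Positive lean forces $x$ into the hub, and negative lean forces it into the depot.

For $x\in R$, the set $K$ contributes $\pm\beta|K|$ to the lean, and $\beta|K|\ge5s$. Everything else contributes at most $4s$ in absolute value. So $R$ is with $K$.

Consider a helper that has undergone step 1. Its lean was in $(0,1]$ when its affinity was set. The contribution of the other helpers and the passengers differs from its value at that time by less than $2s$.

- If $K\cup R$ is in the hub and step 2 is complete, the lean exceeds $|R|-2s>0$.
- If $K\cup R$ is in the depot, the lean is at most $1-2\beta|K|+2|R|+2s<0$.

So if $K$ is in the hub, the clustering is on, and otherwise the hub contains no switch. A passenger whose affinity has been reset has
$$a(v)\le n-\beta|K|+|R|+N\le-s,$$
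so its total weight to a hub without switches is negative. The clustering is then off.

If the initial output were off, flipping $K\cup R$ would gain $g_0\ge m$, contrary to Lemma 3(a).

Finally, consider the output after step 1 of an admission. If $c$ were still in the depot, every edited pair would be apart in both the old and the new output. By Lemma 1(a) the output would still be $\mathcal Z$, which is no longer node-optimal. So $c$ is in the hub and the output is on. Step 2 only adds edges inside the hub. ∎

**Margins.** Let $\Pi$ be either $\mathcal P$ or $\mathcal Q$. Order its clusters as $X_1,X_2,\dots$, and order the vertices within each. If $v$ is the $j$th vertex of $X_i$, define, using the weights of $G$,
$$\pi_\Pi(v)=\beta(|X_i|-j)-\beta(j-1)-w(v,X_1\cup\dots\cup X_{i-1}).$$
Then $|\pi_\Pi(v)|\le n-1$. The first two terms cancel when summed over a cluster, so
$$\sum_{v\in V}\pi_\Pi(v)=\mathcal H(\Pi)-w(V).\tag{2}$$
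The *margin* of a passenger is $\psi(v)-\pi_\Pi(v)$.

Suppose the passengers are exactly $X_1\cup\dots\cup X_i$, and adjacency between different $X_g$ is as in $G$. For $g\le i$, call $X_g$ *secure* if each of its vertices has margin at least $2(|X_g|+\dots+|X_i|)$.

**Lemma 6.** *In this situation, with no admission in progress, consider a node-optimal clustering that is on.*

(a) *If $X_1,\dots,X_h$ are secure, they lie in the hub.*

(b) *Suppose $X_1,\dots,X_{i-1}$ are secure and $X_i$ is a clique. If all margins in $X_i$ are positive, then $X_i$ lies in the hub. If all are negative, then $X_i$ is a cluster of free vertices.*

*Proof.* For (a), suppose $g\le h$ is least such that $X_g$ has a free vertex $v$. Put $k=|X_g|+\dots+|X_i|$. Moving $v$ to the hub gains at least
$$\psi(v)+w(v,X_1\cup\dots\cup X_{g-1})-(k-1)\ \ge\ \psi(v)-\pi_\Pi(v)-2(k-1)>0,$$
a contradiction.

For (b), all free vertices lie in $X_i$ by (a), so they form at most one cluster by Lemma 1(b). The first free vertex of $X_i$, if there is one, gains at least its margin by moving to the hub. The last vertex of $X_i$ in the hub, if there is one, gains at least the negative of its margin by joining the free cluster, or by becoming a singleton when there is none. Both assertions follow. ∎

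*Proof of Theorem 2.* We proceed in three phases, keeping the output on.

**Phase 1: taking in $\mathcal P$.** Let $X_1,\dots,X_r$ be the clusters of $\mathcal P$, and measure margins with respect to $\mathcal P$. At the start of round $i$, the passengers are $U=X_1\cup\dots\cup X_{i-1}$, they induce $G[U]$, and all these clusters are secure. The round has five steps.

1. Admit $2q|X_i|$ helpers joined to all passengers. Every margin rises by at least $2|X_i|$, so the earlier clusters will remain secure when $X_i$ is inserted.

2. Insert $X_i$ as a clique, barred from the hub and the depot. Give it its edges of $G$ to $U$, and join it to $K$ but to no other switch.

   If the new output is on, its free vertices are exactly $X_i$, by Lemma 6(a). If it is off, Fixed Point shows that the passengers are clustered as $M$ clusters their induced subgraph. That subgraph is $G[U\cup X_i]$ with $X_i$ completed to a clique. Its clustering is $\{X_1,\dots,X_i\}$, by Fixed Point applied to $G$ and Standard Consistency.

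   In either case $X_i$ is a cluster. By Fixed Point, the remaining clusters are those of the previous output. So the new output is on.

3. Reset $a(v)$ for each $v\in X_i$ so that its margin lies in $(0,1]$. If the new output were off, the edited pairs would be apart in both outputs, and Lemma 1(a) would make the outputs equal, a contradiction. So the output is on. By Lemma 6, all passengers are in the hub.

4. Admit $2q|X_i|$ more helpers joined to all passengers. Now $X_i$ is also secure.

5. Delete the edges inside $X_i$ that are not in $G$. If the new output is on, $X_i$ lies in the hub by Lemma 6(a). If it is off, $X_i$ is a cluster by Fixed Point, as in step 2. In either case the edited pairs are together in both outputs, so the output is unchanged by Lemma 1(a).

This phase uses $4qn$ helpers. At its end the passengers induce $G$.

**Phase 2: adjusting the pulls.** Admit $2qn$ helpers joined to all passengers. The clusters of $\mathcal P$ stay secure, and every pull now lies in $[n,7qn]$. In a node-optimal clustering that is on, a passenger with pull at least $n$ is in the hub, since otherwise moving there gains at least $n-(n-1)$.

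Let $Y_1,\dots,Y_k$ be the clusters of $\mathcal Q$. Set
$$\theta_k=2n,\qquad \theta_h=\theta_{h+1}+4(|Y_h|+|Y_{h+1}|)\quad(h<k),$$
so that $\theta_1\le10n$. Give each $v\in Y_h$ the target
$$\tau(v)=\pi_{\mathcal Q}(v)+\theta_h\in[n+1,11n].$$

Admit $7q^2n$ helpers, joining each to exactly those passengers whose pull is below target. A pull below target rises by $\beta$, and any other pull falls by $\gamma$. Each pull starts within $7qn$ of its target, so it enters $[\tau(v)-\gamma,\tau(v)+\beta)$ and stays there. No pull drops below $n$, so all passengers stay in the hub.

Finally, complete each $Y_h$ to a clique. These edges lie inside the hub, so the output is unchanged.

**Phase 3: releasing $\mathcal Q$.** Measure margins with respect to $\mathcal Q$. For $i=k,k-1,\dots,1$, admit helpers joined to no passenger until all margins in $Y_i$ are negative, and then delete $Y_i$.

To justify the deletion, let $\delta$ be $\gamma$ times the number of helpers admitted so far in this phase. Margins in $Y_h$ lie in $[\theta_h-\delta-\gamma,\ \theta_h-\delta+\beta)$. A helper is admitted in round $i$ only when $\delta<\theta_i+\beta$. Since $\theta_i$ increases from round to round, $\delta<\theta_i+1$ throughout round $i$.

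Consequently, margins in $Y_i$ stay above $-2$. For $h<i$, margins in $Y_h$ exceed
$$\theta_h-\theta_i-2\ \ge\ 2(|Y_h|+\dots+|Y_i|),$$
so $Y_h$ is secure. By Lemma 6(b), $Y_i$ is a cluster of free vertices when we delete it. By Fixed Point the output stays on.

This phase uses at most $11qn$ helpers. The total over all phases is at most $17qn+7q^2n\le N$.

**Comparing the scores.** At every admission in Phases 1 and 2, all passengers are in the hub, so $\omega(c)$ equals the total change in their pulls. In Phase 3 every weight from $c$ to a passenger is negative, so $\omega(c)$ is at least that total change.

The pull of $v$ is at most $\pi_{\mathcal P}(v)+1$ when its affinity is reset, and exceeds $\pi_{\mathcal Q}(v)-2$ when it is deleted. No helper is admitted between the insertion of $v$ and the reset. By (2),
$$\sum_c\omega(c)\ \ge\ \mathcal H(\mathcal Q)-\mathcal H(\mathcal P)-3n.\tag{3}$$

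The final network has no passengers. Its output has hub $A\cup S$, where $S$ consists of $K$, $R$ and the admitted helpers.

Consider the gain of moving $S$ from the depot to the hub in this network. Edges between helpers and $R$ lie inside $S$, so we may remove them when computing it. Move $K\cup R$ first, gaining $g_0\le2m$. Then move the helpers in order of admission. Helper $c$ now sees the same hub and depot as at its admission, apart from the passengers, so it gains at most $1-\omega(c)$.

Flipping $S$ back therefore gains at least $\sum_c\omega(c)-2m-N$. By Lemma 3(a) this is at most $m$. Together with (3), this gives
$$\mathcal H(\mathcal Q)-\mathcal H(\mathcal P)\le3m+N+3n\le4m\le 4\cdot7q\cdot17q^2n<500q^3n.\qquad∎$$

### The linear loss cannot be removed

**Theorem 3.** *For every rational $\gamma\in(0,1)$ there are $\varepsilon>0$ and a node-optimal method, satisfying all seven axioms of [2], whose score is at least $\varepsilon n$ below optimal on networks with arbitrarily large numbers $n$ of vertices.*

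*Proof.* Let $d$ be the denominator of $\gamma$, and call the vertices $2i-1$ and $2i$ *partners*. Let $M^*$ maximize $\mathcal H$ plus a bonus of $1/(2d)$ for each pair of partners placed together. To break ties, enumerate all pairs of positive integers, and maximize the sum of $2^{-j}$ over the indices $j$ of pairs placed together.

A node move that raises $\mathcal H$ raises it by at least $1/d$ and loses at most one bonus. So $M^*$ is node-optimal. We check the axioms in turn.

- An edit allowed by Standard Consistency does not improve any clustering relative to the output. So all three consistency axioms hold.
- The score, the bonus and the tie-breaker are sums over clusters, which gives Fixed Point.
- Suppose a cut of an output cluster has sides of sizes $x\le y$. Splitting does not help, so the cut has at least $\gamma xy-x/(2d)\ge\gamma(x+y-1)/2$ edges. This gives Connectivity.
- Clusters are connected, so by Lemma 1(b) a disjoint union of cliques is clustered into those cliques. This gives Richness.
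- In a large Pair-of-Cliques component, the vertices of each clique other than its bridge endpoint are twins. The cut bound keeps these two sets apart, and node optimality places each endpoint with its own clique.

Now take disjoint cliques $X,Y$ of large size $\ell$, and a clique $D$ of size $k=2d+1$. Join $D$ to all of $X\cup Y$, except for one pair $uy$ with $u\in D$ and $y\in Y$. Name the vertices so that each vertex of $D$ has its partner in $Y$ and no other partners occur.

We claim that $\{X\cup D,Y\}$ is the unique CPM optimum. Maximizing $\mathcal H$ is the same as minimizing the cost that charges $\beta$ per cut edge and $\gamma$ per internal non-edge. The stated clustering costs less than $\beta k\ell$.

In an optimum, the twin classes $X$ and $Y\setminus\{y\}$ are each intact. They are apart, since joining them costs at least $\gamma\ell(\ell-1)$. Node optimality then puts $y$ with the rest of $Y$, and each vertex of $D$ with $X$ or $Y$. Among these clusterings, splitting $D$ or placing $u$ with $Y$ strictly lowers the score. This proves the claim.

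The clustering $\{X,Y\cup D\}$ scores exactly 1 less and earns a bonus of $k/(2d)>1$. So $M^*$ does not return the optimum, and loses at least $1/d$. On a disjoint union of suitably named copies, its clusters stay within copies, and by Fixed Point it loses at least $1/d$ on each. ∎

## Discussion

### Relationship to other work

The closest work is that of Willson and Warnow [2], which establishes the axioms for exact CPM optimization. Van Laarhoven and Marchiori [8] give axioms for quality functions. Traag, Waltman and van Eck [5] bound the distance from optimality of a clustering in which no cluster can be profitably split. Their hypothesis concerns all cuts of all clusters in one output. Ours concerns only single nodes, together with the behavior of the method on other networks.

Node-optimal clusterings are the Nash stable partitions of a symmetric additively separable hedonic game [6, 9]. With arbitrary weights, finding one is PLS-complete [10], and our anchors are an unweighted version of the two "supernodes" used there. In our setting one local optimum is easy to find, and the difficulty lies in choosing local optima consistently across networks.

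Several ideas have counterparts in mechanism design. Standard Consistency resembles Maskin monotonicity [11], and Lemma 1(a) resembles non-bossiness [12]. Theorem 2 is in the spirit of Roberts' theorem [13], and its accounting around a cycle recalls cyclic monotonicity [14]. Roberts' theorem requires unrestricted real valuations, whereas here each pair of vertices supplies one bit. That incentive constraints can make a tractable task hard was shown by Papadimitriou, Schapira and Singer [15].

Lemma 4 uses an affine version of the polarity graph [16] and the standard eigenvalue bound on edge counts [17].

### Summary of theoretical results

Theorem 1 applies to every polynomial-time heuristic whose output is node-optimal. No choice of initialization, node order, refinement or tie-breaking makes such a heuristic satisfy Inter-edge Consistency, unless P = NP. Each hypothesis alone is easy to meet: local search is node-optimal, and returning the connected components is consistent [2].

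Theorems 2 and 3 require no complexity assumption. For rational $\gamma$, they show that the largest loss compatible with node optimality and the axioms is $\Theta(n)$. We have not optimized the constant in Theorem 2, and the bound is informative only when the average degree is large in terms of $\gamma$.

## Conclusion

The seven axioms of [2] are compatible with one another. Once a method must be node-optimal for CPM at a rational resolution and run in polynomial time, however, a single one of them already gives an impossibility theorem, assuming P ≠ NP. Users of local search for CPM should therefore not assume the consistency guarantees proved for exact optimization.

We leave open whether Theorem 2 holds without the Fixed Point axiom, and how its constant should depend on $\gamma$.

## References

1. Kleinberg J. An impossibility theorem for clustering. Advances in Neural Information Processing Systems 15; 2002.
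2. Willson J, Warnow T. Axioms for clustering simple unweighted graphs: no impossibility result. arXiv:2309.09386.
3. Traag VA, Van Dooren P, Nesterov Y. Narrow scope for resolution-limit-free community detection. Phys Rev E. 2011;84:016114.
4. Blondel VD, Guillaume JL, Lambiotte R, Lefebvre E. Fast unfolding of communities in large networks. J Stat Mech. 2008;P10008.
5. Traag VA, Waltman L, van Eck NJ. From Louvain to Leiden: guaranteeing well-connected communities. Sci Rep. 2019;9:5233.
6. Felipe LL, Avrachenkov K, Menasché DS. From Leiden to Pleasure Island: the Constant Potts Model for community detection as a hedonic game. arXiv:2509.03834.
7. Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. Theor Comput Sci. 1976;1:237–267.
8. van Laarhoven T, Marchiori E. Axioms for graph clustering quality functions. J Mach Learn Res. 2014;15:193–215.
9. Bogomolnaia A, Jackson MO. The stability of hedonic coalition structures. Games Econ Behav. 2002;38:201–230.
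10. Gairing M, Savani R. Computing stable outcomes in symmetric additively-separable hedonic games. arXiv:1509.05322.
11. Maskin E. Nash equilibrium and welfare optimality. Rev Econ Stud. 1999;66:23–38.
12. Satterthwaite MA, Sonnenschein H. Strategy-proof allocation mechanisms at differentiable points. Rev Econ Stud. 1981;48:587–597.
13. Roberts K. The characterization of implementable choice rules. In: Aggregation and Revelation of Preferences. North-Holland; 1979.
14. Rochet JC. A necessary and sufficient condition for rationalizability in a quasi-linear context. J Math Econ. 1987;16:191–200.
15. Papadimitriou C, Schapira M, Singer Y. On the hardness of being truthful. FOCS; 2008.
16. Erdős P, Rényi A, Sós VT. On a problem of graph theory. Studia Sci Math Hungar. 1966;1:215–235.
17. Alon N, Chung FRK. Explicit construction of linear sized tolerant networks. Discrete Math. 1988;72:15–19.

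## Appendix

### Proof of Lemma 2

We first describe one anchor, depending on an integer $\mu\ge m$. Put $\nu=\mu+20m$ and $z=2q\nu$, so that $\beta z>\nu$.

Let the anchor have $\ell$ ordered vertices. An initial segment of length $j$ gives affinity $j-\gamma\ell$. Hence positions at most $\gamma\ell-10m$ are adjacent to every outer vertex, and positions above $\gamma\ell+10m$ are adjacent to none. Call these two ranges $E_1,E_2$, labeled so that $|E_1|\ge|E_2|$. There are $20m$ remaining *middle* vertices.

Choose $\ell=O_\gamma(\nu)$ so that $|E_2|>2z$ and $\beta|E_1|>2z+\nu$. Both ranges are then nonempty, so all the stated affinities are available. Choose disjoint sets $D_1,D_2\subset E_2$ of size $z$. Make the anchor complete, except that there are no edges between $D_1$ and $D_2$.

*Claim. Suppose that, in a node-optimal clustering, the clusters meeting the anchor contain at most $\mu$ vertices outside it in total. Then the anchor lies in one cluster.*

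Each of $E_1,D_1,D_2$ consists of twins and is therefore intact. Let $C$ be the cluster containing $E_1$. When an anchor vertex moves to $C$, the middle and outside vertices contribute at least $-\nu$ to its gain.

- If neither $D_1$ nor $D_2$ lies in $C$, a vertex of $D_1$ gains at least $\beta|E_1|-\beta(|E_2|-z)-\nu>0$. So one of them lies in $C$.
- A vertex of $E_2\setminus(D_1\cup D_2)$ outside $C$ would then gain at least $\beta(|E_1|+z)-\beta|E_2|-\nu>0$. So all these vertices lie in $C$.
- Any remaining anchor vertex outside $C$ would gain at least $\beta|E_1|-2z-\nu>0$.

This proves the claim.

Build $A$ with $\mu=m$ and $B$ with $\mu=m+|A|$, with no edges between them. The claim applies directly to $B$. The choice of $z$ for $B$ gives $\gamma|B|>m+|A|$. So a vertex of $A$ in the cluster containing $B$ would have negative total weight there, and would gain by becoming a singleton. Hence no such vertex exists, and the claim applies to $A$ as well. ∎

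### Proof of Lemma 4

Let $F$ have $r$ vertices. Choose a prime $p\in[r^{11},2r^{11}]$, and put
$$t=r^8,\qquad X=V(F)\times\mathbb F_p^2,\qquad m=rp^2,\qquad \Lambda=tp^2,\qquad\lambda=r\sqrt p+1.$$
For large $r$ we have $(\lambda+2)m<\Lambda$.

Call $\{i\}\times\mathbb F_p^2$ a *group*. Join distinct vertices $(i,x,y)$ and $(j,x',y')$ when $y+y'=xx'$ and one of the following holds:

- $i=j$;
- $ij\in E(F)$ and $x+x'\in\{0,\dots,t-1\}\subset\mathbb F_p$.

Each edge of $F$ thus becomes a $t$-regular bipartite graph with $\Lambda$ edges.

Let $\Gamma$ be the symmetric 0–1 matrix on $\mathbb F_p^2$ of the relation $y+y'=xx'$, diagonal included. Its row sums are $p$. Counting solutions of two linear equations gives
$$\Gamma^2=pI+J-J',$$
where $J$ is the all-ones matrix and $J'$ has a 1 exactly where $x=x'$. Since $J'$ is positive semidefinite, the eigenvalues of $\Gamma$ orthogonal to the all-ones vector have absolute value at most $\sqrt p$. So every real vector $f$ satisfies
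$$f^{\mathsf T}\Gamma f\le\frac{(\sum f)^2}{p}+\sqrt p\,\|f\|^2.\tag{4}$$

**Proof of (i).** Given $S\subseteq X$, let $f(x,y)$ count the indices $i$ with $(i,x,y)\in S$. Then $\sum f=|S|$ and $\|f\|^2\le r|S|$. Twice the number of edges inside $S$ is at most $f^{\mathsf T}\Gamma f$. Since $p\ge1/\gamma$ for large $r$, (4) gives
$$2w(S)\le\frac{|S|^2}{p}+r\sqrt p\,|S|-\gamma|S|(|S|-1)\le\lambda|S|.$$

**Proof of (ii).** An optimal bisection of $F$ gives a union of groups with $c=\Lambda\operatorname{bis}(F)$. Conversely, let $T$ minimize $c$, so that $c(T)\le tp^2r^2$.

Round each group to the side containing at least half of it. This gives a union of groups $T'$ that differs from $T$ in, say, $h$ vertices.

By (4), a set of $k\le p^2/2$ vertices in a group sends at least
$$pk-\frac{k^2}{p}-\sqrt p\,k\ \ge\ \frac{kp}{3}$$
edges to the rest of that group. So $T$ cuts at least $hp/3$ edges inside groups, while $T'$ cuts none. Rounding adds at most $hrt\le hp/3$ cut edges between groups. Therefore
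$$e(T',X\setminus T')\le e(T,X\setminus T)\le c(T).$$

The bound on $c(T)$ also gives $h\le3r^{10}p$ and $\big||T|-m/2\big|\le r^5p/\sqrt\gamma$. For large $r$ these two bounds sum to less than $p^2$. Both $|T'|$ and $m/2$ are multiples of $p^2$, so they are equal. Thus $T'$ comes from a bisection of $F$, and $c(T)\ge\Lambda\operatorname{bis}(F)$. ∎
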